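# LASSO and Dantzig Selector Equivalence Can Require $S^2/2\pi$ Random Fourier Measurements for One Fixed Signal

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asif and Romberg showed that on a sufficiently incoherent matrix, LASSO and the Dantzig selector (DS) share a solution path that reaches an $S$-sparse signal in $S$ steps. For random matrices their condition costs order $S^2\log N$ measurements, and they sought a bound of order $S\log N$. We show that for random Fourier measurements the square cannot be removed, even if the signal is fixed before the frequencies are drawn. Consider $M$ real noiseless measurements of a real signal of length $N\ge 2S$, with $M\gg S\log N$ and $\log N\ll\sqrt S$. The following hold with probability tending to one. If $M\ge(1+\epsilon)S^2/2\pi$, the paths agree for any fixed signal. If $S-1$ divides $N$ and $M\le(1-\epsilon)S^2/2\pi$, they differ for a Dirac comb plus one spike. Without any divisibility assumption, they differ for a smooth pulse plus one spike when $M\ll S^{3/2}$. Finally, if $N$ has a divisor in $[S/4,S/2]$ and $S\log^7S\ll M\ll S^{5/3}/\log S$, a fixed signal forces the LASSO homotopy to delete a variable.**

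## I. Introduction

A fixed $S$-sparse signal of length $N$ can be recovered by $\ell_1$ minimization from $O(S\log N)$ random Fourier coefficients [1]. Homotopy algorithms compute the minimizer by following a path of regularized solutions. This paper asks how many coefficients are needed before that whole path is simple.

Let $y=Ax_0$, where $A$ is an $M\times N$ matrix with unit columns and $x_0\in\mathbb R^N$ has at most $S$ nonzero entries. For $\tau>0$, LASSO [2] is the program

$$\text{minimize }\ \tau\|x\|_1+\tfrac12\|Ax-y\|_2^2,\tag{1}$$

and DS [3] is the program

$$\text{minimize }\ \|x\|_1\ \text{ subject to }\ \|A^T(Ax-y)\|_\infty\le\tau.\tag{2}$$

Deterministic conditions for their agreement appear in [4], [5]. Asif and Romberg [6] proved that if $S\le(1+1/\mu)/2$, where $\mu$ is the coherence of $A$, then the programs have a common path with at most $S$ steps. For random matrices, including Fourier matrices [7], this gives a sufficient condition of order $M\gtrsim S^2\log N$.

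Their closing discussion asks for $O(S\log N)$. It names Gaussian and Bernoulli matrices, and draws evidence from a result on subsampled orthogonal transforms with random signs [8]. The experiments of Donoho and Tsaig [9], which include Fourier matrices, also indicate $S$-step recovery of random signals from a nearly linear number of measurements. The obstacle identified in [6] is that the supports along the path depend on the data, and a union bound over all $2^S$ candidates restores the square.

Our main contribution is to show that, for Fourier measurements, this obstacle is real. When $S-1$ divides $N$, the worst fixed signal has a sharp threshold at $M=S^2/2\pi$, in the regime (3) below. The reason is that a fixed signal can steer LASSO to an essentially worst subset of its support, whichever frequencies are drawn. We also prove a lower bound of order $S^{3/2}$ that covers prime $N$. Lastly, for lengths with a suitable divisor, we show that the $S$-step property of LASSO itself can fail for $S\log^7S\ll M\ll S^{5/3}/\log S$.

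The closest lower bounds we know let an adversary see the matrix. Rauhut [10] obtains $S^2$ for thresholding and $S^{3/2}$ for orthogonal matching pursuit, using signals that depend on the sampling set. Chen et al. [11] obtain a quadratic bound for $\ell_\infty$ recovery in an adaptive model. Our signals do not depend on the matrix. Dirac combs are classical extremal examples [12], but the sampling lower bounds derived from them in [1], [13] have order $S\log N$.

## II. Preliminaries on Shrinkability and Fourier Sampling

### A. Shrinkability conditions

Write $G=A^TA$ and $W=G-\mathrm{Id}$, so that $\mu=\max|W_{ij}|$. Subscripts select entries and submatrices, $\mathbf 1_T$ is the indicator of $T$, and $(\cdot)_+$ is the entrywise positive part. Vectors defined on a subset are extended by zero.

Let $x_0$ have support $\Gamma$ and signs $z$. For $T\subseteq\Gamma$, the conditions of [6] are:

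H1. $G_{TT}$ is invertible. Put $d=G_{TT}^{-1}z_T$.

H2. $|(Gd)_j|<1$ for all $j\notin T$.

H3. $\operatorname{sign}(d)=z_T$.

The shrinkage procedure starts at $x_0$ with $T=\Gamma$. It moves in direction $-d$ until an entry vanishes, removes that index from $T$, and repeats. The signal is *shrinkable* if H1–H3 hold on every support visited. In that case (1) and (2) have the same solution for every $\tau$, and their homotopies reach $x_0$ in at most $S$ steps without deleting an index [6, Lemma 2 and the following remark].

### B. Random Fourier matrices

Index the columns by $\mathbb Z_N$ and let $M=2m$. Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $\{2\pi k/N:k\in\mathbb Z_N\}$. The rows of $A$ are $m^{-1/2}(\cos j\theta_l)_j$ and $m^{-1/2}(\sin j\theta_l)_j$. The columns have unit norm, and $G$ is the circulant matrix

$$G_{ij}=\frac1m\sum_{l=1}^m\cos((i-j)\theta_l).$$

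Throughout the paper we assume

$$S\to\infty,\qquad N\ge2S,\qquad \log N=o(\sqrt S),\qquad S\log N=o(M).\tag{3}$$

We write "w.h.p." for "with probability tending to one." An object is *fixed* if it does not depend on the frequencies. It may depend on $S$, $M$ and $N$.

**Lemma 1.** *Under (3), the following hold.*

*(a) For fixed $v$, $j$ and $u>0$, we have $\mathbb E(Wv)_j^2\le2\|v\|_2^2/M$ and*

$$\mathbb P\Big\{|(Wv)_j|>2\|v\|_2\sqrt{u/M}+2\|v\|_1u/M\Big\}\le2e^{-u}.$$

*In particular, w.h.p. $\mu=o(S^{-1/2})$. For a fixed $S$-sparse $v$ with $\|v\|_\infty\le2$, w.h.p. $\|Wv\|_\infty=o(1)$.*

*(b) For a fixed set $I$ with $|I|\le S$, w.h.p. $\|W_{II}\|=O(\sqrt{S\log S/M})$.*

*(c) Fix a set $J$ of size $n\in[\sqrt S,S]$ and signs $z$ on $J$. With probability $1-O(1/N)$, for all distinct $j,k\in\mathbb Z_N$,*

$$\|W_{Jj}\|_2^2=(1+o(1))\frac nM,\qquad\langle W_{Jj},W_{Jk}\rangle=o\Big(\frac nM\Big),\tag{4}$$

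$$\sum_{i\in J}(\pm z_iW_{ij})_+=(1+o(1))\frac n{\sqrt{2\pi M}}.\tag{5}$$

*The error terms are uniform in $J,z,j,k$ and the choice of sign.*

*Proof:* (a) The entry $(Wv)_j$ averages $m$ independent copies of $\sum_{i\ne j}v_i\cos((i-j)\theta)$. This variable is centered and bounded by $\|v\|_1$. By Parseval's identity, its variance is at most $\|v\|_2^2$. Bernstein's inequality gives the tail bound. The consequences follow from a union bound with $u=3\log N$.

(b) The matrix $G_{II}$ averages $m$ independent positive semidefinite matrices with mean $\mathrm{Id}$ and norm at most $S$. For $0<t\le1$, the matrix Chernoff inequality [14] gives $\mathbb P\{\|W_{II}\|>t\}\le2S\exp(-t^2m/(3S))$.

(c) As in [8], we use Talagrand's inequality. The following form is a consequence of [8, Theorem 3.2]. Let $Z$ be a norm of a sum of independent centered vectors, each of norm at most $B$. Let $V$ bound the variance of every linear functional of the sum with dual norm at most one. Then, with probability at least $1-3e^{-u}$,

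$$|Z-\mathbb EZ|\le C\Big(\sqrt{(V+B\,\mathbb EZ)u}+Bu\Big),$$

where $C$ is an absolute constant.

Take $Z$ to be $\|W_{Jj}\|_2$, $\|W_{Jj}\pm W_{Jk}\|_2$ or $n^{-1/2}\|W_{Jj}\|_1$. In each case $B=O(\sqrt n/M)$, and (a) gives $V=O(1/M)$ and $\mathbb EZ=O(\sqrt{n/M})$. The deviation is therefore at most

$$\sqrt{n/M}\cdot O\Big(\sqrt{u/n}+\sqrt u\,M^{-1/4}+uM^{-1/2}\Big).$$

With $u=3\log N$, this is $o(\sqrt{n/M})$ for all $O(N^2)$ choices of $Z$, with probability $1-O(1/N)$. Integrating the tail also gives $\operatorname{Var}Z=o(n/M)$. Hence $Z^2=\mathbb EZ^2+o(n/M)$ on the same event.

For $i\notin\{j,k\}$,

$$\mathbb E\,W_{ij}W_{ik}=\frac{\mathbf 1[j=k]+\mathbf 1[2i=j+k]}M.$$

The equation $2i=j+k$ has at most two solutions in $\mathbb Z_N$. Summing over $i$ and polarizing proves (4).

If $2(i-j)\ne0$, then $\sqrt M\,W_{ij}$ is a normalized sum of bounded independent variables and has variance one. The central limit theorem gives $\mathbb E|W_{ij}|=(1+o(1))\sqrt{2/(\pi M)}$, uniformly in such $i,j$. Thus $\|W_{Jj}\|_1=(1+o(1))n\sqrt{2/(\pi M)}$. The left side of (5) equals $\frac12(\|W_{Jj}\|_1\pm(Wz)_j)$, and (a) with $u=3\log N$ gives $\|Wz\|_\infty=o(n/\sqrt M)$. ■

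### C. The beginning of the LASSO path

Put $c=G(x_0-x)$. A vector $x$ solves (1) exactly when $\|c\|_\infty\le\tau$ and $c_i=\tau\operatorname{sign}(x_i)$ on the support of $x$. The next lemma says that a small solution is close to a soft thresholding of $A^Ty=Gx_0$. Its proof follows the standard method of constructing a restricted solution and checking these conditions, as in [15].

**Lemma 2.** *Let $x_0\ge0$, with $x_0\le\frac12$ outside a set $I$. Let $\tau\ge0.9$ and $v=((Gx_0)_I-\tau\mathbf 1)_+$. Suppose that $\|Wx_0\|_\infty\le0.1$, $\|W_{II}\|\le\frac12$ and $\|v\|_2\le0.1$. Then (1) has a unique solution $x$. It is supported in $I$ and satisfies*

$$x_I=\big((Gx_0)_I-\tau\mathbf 1-W_{II}x_I\big)_+,\tag{6}$$

$$\|x\|_2\le2\|v\|_2,\qquad\|x-v\|_2\le\|W_{II}\|\,\|x\|_2.\tag{7}$$

*Proof:* The right side of (6) is a contraction with constant $\|W_{II}\|$ that sends $0$ to $v$. Its fixed point therefore satisfies (7).

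On $I$, equation (6) reads $x_i=(x_i+c_i-\tau)_+$. Thus $c_i\le\tau$, with equality when $x_i>0$. Since the columns have unit norm,

$$\|Gx\|_\infty\le\|Ax\|_2\le0.2\sqrt{3/2}<0.25,$$

and so $\|c-x_0\|_\infty<0.35$. This gives $c>-\tau$ everywhere and $c<0.85<\tau$ outside $I$. Hence $x$ solves (1).

All solutions have the same fit $Ax$, and therefore the same $c$. They all vanish outside $I$, and $A_I$ is injective, so the solution is unique. ■

## III. Shrinkability and the Quadratic Threshold

### A. Sufficient measurements

We first control all subsets of a fixed support at once.

**Theorem 1.** *Assume (3), and let $M\ge(1+\epsilon)S^2/2\pi$ for a constant $\epsilon>0$. Fix a set $\Gamma$ of size $S$ and signs $z$ on it. Then w.h.p. every signal supported in $\Gamma$ with these signs is shrinkable.*

*Proof:* By Lemma 1(b), w.h.p. $\|W_{\Gamma\Gamma}\|\le\frac12$, so H1 holds for all $T\subseteq\Gamma$. The vector $d=G_{TT}^{-1}z_T$ satisfies $d-z_T=-W_{TT}d$ and $\|d\|_2\le2\sqrt S$. By Lemma 1(b,c), simultaneously for all $T$ and $j$,

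$$\begin{aligned}|(Wd)_j|&\le\max_\pm\sum_{i\in\Gamma}(\pm z_iW_{ij})_++\|W_{\Gamma j}\|_2\,\|d-z_T\|_2\\&\le(1+o(1))\frac S{\sqrt{2\pi M}}+O\Big(\frac{S^{3/2}\sqrt{\log S}}M\Big)<1.\end{aligned}$$

For $j\notin T$ this is H2. For $j\in T$ it gives H3, because $d_j=z_j-(Wd)_j$. ■

### B. A comb and a spike

This proof allows $T$ to consist of exactly the indices that correlate positively with column $j$. We now make LASSO select essentially that set.

Because $G$ is circulant, all teeth of a Dirac comb have exactly the same correlation with the measurements of the comb. Adding one spike breaks the tie in favor of the teeth that correlate positively with the spike.

**Theorem 2.** *Assume (3), and suppose that $S-1$ divides $N$. Let $\Lambda$ be the subgroup of $\mathbb Z_N$ of order $S-1$, and put*

$$x_0=\mathbf 1_\Lambda+\tfrac12e_1,\qquad\tau_0=(G\mathbf 1_\Lambda)_0.$$

*W.h.p. the following hold at $\tau=\tau_0$.*

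*(a) Every DS solution has $\ell_1$ norm at most $\frac12$. The LASSO solution $x$ is unique and supported in $\Lambda$, and*

$$\|x\|_1=\Big(\frac12+o(1)\Big)\frac S{\sqrt{2\pi M}}.$$

*Consequently, if $M\le(1-\epsilon)S^2/2\pi$ for a constant $\epsilon>0$, then $x$ does not solve (2), and $x_0$ is not shrinkable.*

*(b) If $M\le S^2/121$, the unique DS solution is $\frac12e_1$. The two solutions then have disjoint nonempty supports.*

*Proof:* (a) Since $N\ge2S$, we have $1\notin\Lambda$. Put $F=G\mathbf 1_\Lambda$ and $g=W_{\Lambda1}$. Translation by an element of $\Lambda$ preserves $F$, so $F=\tau_0$ on $\Lambda$. By Lemma 1(a), $\|F-\mathbf 1_\Lambda\|_\infty=o(1)$. Thus $\|F\|_\infty=\tau_0=1+o(1)$. Since $G(x_0-\frac12e_1)=F$, the vector $\frac12e_1$ is feasible for (2).

Apply Lemma 2 with $I=\Lambda$. Here $v=\frac12g_+$, and $\|v\|_2=O(\sqrt{S/M})=o(1)$ by (4). The other hypotheses follow from Lemma 1(a,b). By (7),

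$$\|x-v\|_1\le2\sqrt S\,\|W_{\Lambda\Lambda}\|\,\|v\|_2=o(S/\sqrt M).$$

Now (5) gives the stated value of $\|x\|_1$.

(b) Let $T=\{i\in\Lambda:g_i>0\}$ and $w=G\mathbf 1_T$. Any $x'$ feasible for (2) satisfies $(Gx')_i\ge g_i/2$ on $\Lambda$. Summing over $T$ gives

$$\langle w,x'\rangle\ge w_1/2,\qquad\text{where }\ w_1=\|g_+\|_1\ge0.398\,S/\sqrt M.\tag{8}$$

It suffices to show that $|w_j|<w_1$ for all $j\ne1$. Then (8) forces $\|x'\|_1\ge\frac12$, with equality only at $\frac12e_1$.

Decompose the sign vector $2\mathbf 1_T-\mathbf 1_\Lambda$ as $\alpha g+r$ with $r\perp g$. By (4) and (5),

$$\alpha=\frac{\|g\|_1}{\|g\|_2^2}=O(\sqrt M),\qquad\|r\|_2^2=S-1-\frac{\|g\|_1^2}{\|g\|_2^2}=\Big(1-\frac2\pi+o(1)\Big)S.$$

For $j\ne1$,

$$2(W\mathbf 1_T)_j=\langle W_{\Lambda j},\mathbf 1\rangle+\alpha\langle W_{\Lambda j},g\rangle+\langle W_{\Lambda j},r\rangle.$$

The first two terms are $o(S/\sqrt M)$ by (5) and (4). Apply Cauchy–Schwarz to the third. Since $\frac12\sqrt{1-2/\pi}<0.302$, we get

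$$|w_j|\le1+0.302\,S/\sqrt M.$$

This is less than $w_1$ when $S/\sqrt M\ge11$. ■

**Remark.** *The signal of Theorem 2 w.h.p. passes the first shrinkage test.* On $\Gamma=\Lambda\cup\{1\}$, the vector $G_{\Gamma\Gamma}\mathbf 1-\tau_0\mathbf 1=(g,\,1+F_1-\tau_0)$ has $\ell_2$ norm $o(1)$. Hence $\|d-\mathbf 1/\tau_0\|_2=o(1)$, which gives H3. Together with $\|W\mathbf 1_\Gamma\|_\infty=o(1)$, it also gives H2. By [6, Lemma 1], the programs agree for small $\tau$ and converge to $x_0$. The failure therefore comes from the later, data-dependent supports.

The example can be highly underdetermined: take $N=(S-1)^3$. If $N$ is a power of two and $S$ is arbitrary, we can use the largest subgroup of order less than $S$. This gives failure for $M\le(1-\epsilon)S^2/8\pi$.

## IV. Arbitrary Lengths and $S$-Step Recovery

### A. A pulse and a spike

For prime $N$ there is no comb. A smooth pulse can replace it, because its correlations are almost tied near their maximum.

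**Theorem 3.** *Assume (3) and $M=o(S^{3/2})$. There is a fixed nonnegative $S$-sparse signal with the following property. For every constant $R$, w.h.p. there is a $\tau$ at which the LASSO solution has $\ell_1$ norm greater than $R$, while every DS solution has $\ell_1$ norm at most $\frac12$.*

*Proof:* Choose $\kappa\to\infty$ so slowly that

$$\kappa\le\log S,\qquad\kappa M=o(S^{3/2}),\qquad\eta:=\kappa\sqrt{S/M}\to0.$$

Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $n=\lfloor S/2\rfloor$ and $I=\{j:|j|<n\}$. Define

$$p_j=\Big(1-\eta\frac{j^2}{n^2}\Big)\phi\Big(\frac jn\Big)\quad(j\in I),\qquad x_0=p+\tfrac12e_n,\qquad F=Gp.$$

We first show that $F$ has a flat maximum. Let $D$ be the cyclic forward difference, which commutes with $W$. Since $\max_I|f|\le|f_0|+\sum_{j\in I}|(Df)_j|$, Lemma 1(a) gives, for fixed $a\in\mathbb R^N$,

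$$\mathbb E\max_I|Wa|\le\sqrt{2/M}\,\big(\|a\|_2+S\|Da\|_2\big).$$

Smoothness gives $\|D^kp\|_2=O(S^{1/2-k})$ for $0\le k\le3$. Take $a=p$ and $a=D^2p$. By Markov's inequality, w.h.p.

$$\max_I|Wp|<\eta/32,\qquad\max_I|D^2Wp|\le\eta/n^2.$$

Let $j_*$ maximize $F$ on $I$, and put $\tau_0=F_{j_*}$. We have $p_0=1$, while $p_j\le1-\eta/16$ for $|j|\ge n/4$. Hence $|j_*|<n/4$. Moreover $(DF)_{j_*-1}\ge0$, and $|(D^2F)_j|\le3\eta/n^2$ for $|j|\le n/2-2$.

Put $q=\lfloor n/(11\sqrt\kappa\,S^{1/4})\rfloor$. Summing differences twice gives

$$\tau_0-F_{j_*+r}\le\frac{3\eta r^2}{n^2}\le\frac1{10\sqrt M}\qquad(0\le r\le2q).\tag{9}$$

Next we compare the programs at $\tau_0$. Since $\|F-p\|_\infty=o(1)$, we have $\|F\|_\infty=\tau_0=1+o(1)$. Thus $\frac12e_n$ is feasible for (2).

For LASSO, put $g=W_{In}$. Lemma 2 applies with $v=(F_I-\tau_0\mathbf 1+g/2)_+$, because $\|v\|_2\le\mu\sqrt S=o(1)$. Divide $I$ in advance into consecutive blocks of length $q$, discarding a remainder at one end. There are $o(N)$ blocks and $q\ge\sqrt S$, so w.h.p. (5) holds on all of them. The interval in (9) contains a block $J$, and therefore

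$$\|v_J\|_1\ge\frac12\sum_{i\in J}(g_i)_+-\frac q{10\sqrt M}\ge\frac{0.09\,q}{\sqrt M}.$$

Suppose that the LASSO solution has $\|x\|_1\le R$. Equation (6) gives $\|x\|_\infty\le(R+\frac12)\mu$, so $\|x\|_2^2=o(S^{-1/2})$. By (7) and Lemma 1(b),

$$\|x_J-v_J\|_1\le\sqrt q\,\|W_{II}\|\,\|x\|_2=O\Bigg(\sqrt{\frac{q\sqrt S\log S}M}\Bigg)=o\Big(\frac q{\sqrt M}\Big).$$

Hence $R\ge0.08\,q/\sqrt M$. This is a contradiction, since $q^2/M\asymp S^{3/2}/(\kappa M)\to\infty$. ■

### B. A deletion on the LASSO path

Disagreement with DS does not by itself imply that LASSO takes extra steps. To force a deletion, we arrange for a spike to enter just before the comb. The entry of the comb then lowers that spike's coefficient by order $S/M$, which removes it. The entry time of the comb is random, so we use spikes with a range of heights.

**Theorem 4.** *Assume (3), and suppose that $N$ has a divisor $s\in[S/4,S/2]$. Let*

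$$S\log^7S=o(M),\qquad M=o(S^{5/3}/\log S).$$

*There is a fixed nonnegative $S$-sparse signal $x_0$ for which, w.h.p., an index of $\operatorname{supp}x_0$ enters and then leaves the LASSO support as $\tau$ decreases. In particular, the homotopy cannot reach $x_0$ with only $|\operatorname{supp}x_0|$ insertions and deletions.*

*Proof:* Put

$$\beta=\frac sM,\qquad\Delta=\sqrt{\beta\log S},\qquad L=\Big\lceil\frac{8\Delta}\beta\Big\rceil+1,\qquad\nu=8\sqrt{\frac{L\log S}M}.$$

We have $\nu^2/\beta^2\asymp(M\log S)^{3/2}/S^{5/2}$ and $\Delta^3\sqrt L/\beta\asymp(\beta\log^7S)^{1/4}$. The assumptions on $M$ therefore give

$$\nu=o(\beta),\qquad\Delta^3\sqrt L=o(\beta),\qquad\Delta\sqrt L=o(1),\qquad L=o(\sqrt S).\tag{10}$$

Let $\Lambda$ be the subgroup of order $s$, and let $K=\{1+lN/s:0\le l<L\}\subset1+\Lambda$. Define $b\in\mathbb R^K$ by giving the $l$th point the height $1-\Delta+l\beta/4$. Set

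$$x_0=\mathbf 1_\Lambda+b,\qquad I=\Lambda\cup K,\qquad B=W_{\Lambda K}.$$

The vector $G\mathbf 1_\Lambda$ has a constant value $f_0$ on $\Lambda$ and a constant value $f_1$ on $K$. By Lemma 1(a) and Chebyshev's inequality, w.h.p. $|f_0-1|$ and $|f_1|$ are at most $\Delta/4$. Hence some $k_*\in K$ satisfies

$$\beta/4\le b_{k_*}+f_1-f_0\le\beta/2.\tag{11}$$

We need two estimates. First, Lemma 1(a) with $u=3\log S$ shows that w.h.p. $\|W_{IK}\mathbf 1\|_\infty\le\nu/2$, and every entry of $W_{IK}$ is $O(\sqrt{\log S/M})$. Each row of $W_{IK}$ thus has $\ell_2$ norm $O(\nu)$. Consequently

$$\|W_{IK}h\|_\infty\le\nu\quad\text{whenever }\|h-\mathbf 1\|_2=o(1).\tag{12}$$

Second, we claim that w.h.p.

$$\|B^TB\mathbf 1-\beta\mathbf 1\|_\infty=o(\beta).\tag{13}$$

By (4), the diagonal entries of $B^TB$ are $(1+o(1))\beta$. For distinct $k,k'\in K$,

$$(B^TB)_{kk'}=\frac1{m^2}\sum_{l,l'}\Phi(\theta_l,\theta_{l'}),\qquad\Phi(\theta,\theta')=\sum_{i\in\Lambda}\cos((k-i)\theta)\cos((k'-i)\theta').$$

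Since $N/s\ge4$, the functions $\cos(j\theta)$ with $j\in1+\Lambda$ are centered and orthogonal, with mean square $\frac12$. The terms with $l\ne l'$ therefore have second moment $s/4$. They are centered in each argument, so they are uncorrelated unless they use the same unordered pair. The terms with $l=l'$ are independent, centered and bounded by $s$. Thus

$$\mathbb E(B^TB)_{kk'}^2=O(s/m^2+s^2/m^3)=O(s/M^2).$$

By translation invariance, $(B^TB)_{kk'}$ depends only on $k-k'$. The sum of its absolute values over the fewer than $2L$ nonzero differences bounds every off-diagonal row sum. This sum has expectation $O(L\sqrt s/M)=o(\beta)$, and Markov's inequality proves (13).

Now let $\tau$ be either of the values $\tau_\pm=f_0\pm\nu$. By (12) with $h=b$, the vector $v$ of Lemma 2 is at most $2\nu$ on $\Lambda$ and is $O(\Delta)$ on $K$. So $\|v\|_2=O(\Delta\sqrt L)=o(1)$. Also $\|W_{II}\|=O(\Delta)$ by Lemma 1(b). Lemma 2 applies and gives $\|x\|_2=O(\Delta\sqrt L)$.

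Put $h=b-x_K$. Then $\|h-\mathbf 1\|_2=O(\Delta\sqrt L)$, so (12) holds for $h$. Equation (6) becomes

$$x_\Lambda=\big((f_0-\tau)\mathbf 1+Bh-W_{\Lambda\Lambda}x_\Lambda\big)_+,\tag{14}$$

$$x_K=\big(b+(f_1-\tau)\mathbf 1+W_{KK}h-B^Tx_\Lambda\big)_+.\tag{15}$$

At $\tau_+$, equations (12) and (14) give $0\le x_\Lambda\le|W_{\Lambda\Lambda}x_\Lambda|$ entrywise. Since $\|W_{\Lambda\Lambda}\|<1$, this forces $x_\Lambda=0$. By (11) and (15),

$$x_{k_*}\ge\beta/4-2\nu>0.$$

At $\tau_-$, the vector $\nu\mathbf 1+Bh$ is nonnegative. By (14), $x_\Lambda=\nu\mathbf 1+Bh+r$ with $\|r\|_2\le\|W_{\Lambda\Lambda}x_\Lambda\|_2=O(\Delta^2\sqrt L)$. Since $B^T\mathbf 1=f_1\mathbf 1$,

$$B^Tx_\Lambda=\nu f_1\mathbf 1+B^TB\mathbf 1+B^TB(h-\mathbf 1)+B^Tr.$$

As $\|B\|=O(\Delta)$, the last two terms have norm $O(\Delta^3\sqrt L)$. By (10) and (13), every entry of $B^Tx_\Lambda$ is $(1+o(1))\beta$. Then (11) and (15) give

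$$x_{k_*}\le\big(\beta/2+2\nu-(1-o(1))\beta\big)_+=0.$$

Thus $k_*$ is active at $\tau_+$ and inactive at the smaller value $\tau_-$. ■

## V. Discussion

In the regime (3), and when $S-1$ divides $N$, Theorems 1 and 2 determine how far the equivalence guarantee of [6] can be improved for a fixed signal under random Fourier sampling. The factor $\log N$ can be removed, and the remaining $S^2/2\pi$ is asymptotically exact. Checking only the $S$ supports on the path saves nothing to leading order over checking all $2^S$ subsets, although $O(S\log N)$ measurements already recover the signal.

Our examples are noiseless, and the values of $\tau$ at which they fail depend on the sampled frequencies. They also use prescribed signs and the translation invariance of the Gram matrix. They therefore do not exclude an $O(S\log N)$ bound for random signs, or for Gaussian and Bernoulli matrices. They do show that any such bound must use more than the independence of the signal from the matrix and the validity of H1–H3 on the full support.

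The exponents in Theorems 3 and 4 are proved only as lower bounds. We do not know whether $3/2$ is the right exponent for equivalence at prime lengths, or whether $5/3$ is the right exponent for the $S$-step property of LASSO alone.
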